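# Finite Scalarization Tests for Colinfine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study continuous maps from an open convex set into an $m$-dimensional space, $m\ge 2$, whose compositions with finitely many prescribed linear forms are colinfine. The forms force every such map of rank at least two to be linear fractional if and only if they lie neither on three hyperplanes of a pencil nor on a quadric of rank three. For $m\ge3$, almost every family of $k$ forms has this property exactly when $k\ge 3m-3$. For maps of rank at least $r$, with $3\le r\le m$, the least number of forms which suffices is $2m-r+2$.

**Key words:** *colinfine map, linear fractional map, linear web, pseudolinear function, scalarization*

**Mathematics Subject Classification:** *26B25, 53A60, 90C29, 90C32*

## 1 Introduction

Pseudolinear functions share with affine functions the property of being strictly monotone or constant along each line ([3], [9]). Linh and Penot [10] studied a nonsmooth version of them under the name of colinfine functions, and extended the notion to vector-valued maps. They remarked that a colinfine map differs from a map with colinfine components, the object considered in vector pseudolinear optimization [15]. The difference is large. The components of the latter may be unrelated, whereas, by a theorem of Páles [11], a colinfine map with noncollinear range is linear fractional.

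We ask which finite families of weighted sums of the components close this gap, for continuous maps on open convex sets with values in a space of dimension $m$. For locally invertible maps, a sufficient condition comes from geometry. In the plane, four families of lines determine a collineation (Kasner [7] for smooth maps, Prenowitz [14] for homeomorphisms). In dimension $m$, Pirio's theorem [13] shows that $m+2$ forms in general position suffice for smooth local diffeomorphisms. Results for injective maps, with lines in place of hyperplanes, are given in [1]. However, the criteria of an optimization problem need not be functionally independent, and they often outnumber the variables. We have not found this situation treated.

Maps of rank one escape every finite test. For the class of all the other maps we obtain a complete answer (Theorem 5.1): a finite family fails exactly when it lies on three hyperplanes of a pencil or on a quadric of rank three. The second obstruction affects arbitrarily large families in general position. For $m\ge3$ it raises the generic number of tests to $3m-3$. If only maps of rank at least $r$ are considered, with $3\le r\le m$, the number drops to $2m-r+2$, and no smaller family works (Theorem 6.3). No differentiability is assumed.

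Section 2 contains the definitions and the counterexamples. In section 3 we show that suitable linear relations between colinfine functions force their level hyperplanes into pencils. This step adapts to monotone functions the moment method for the converse of Abel's theorem, which goes back to Darboux (see [5], [6], [12], and [8] for the real smooth case). The resulting rational differentials are examined in section 4, and the main results are proved in sections 5 and 6.

## 2 Colinfine Maps and Test Sets

Throughout, $Y$ is a real vector space of dimension $m\ge2$, $\Lambda$ is a finite subset of $Y^*$, and $r$ is an integer with $2\le r\le m$. The set $C$ is a nonempty open convex subset of a normed space $X$. For $F:C\to Y$ and $\alpha\in Y^*$ we put $f_\alpha:=\alpha\circ F$.

Let $H$ be a bifunction which is positively homogeneous in its second variable. Following [10, Definition 4.1], $F$ is *$H$-colinfine* if there are numbers $\lambda(w,x)>0$ such that
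$$F(w)-F(x)=\lambda(w,x)H(x,w-x)\qquad (w,x\in C).$$
We call $F$ *colinfine* if this holds for some $H$ (in [10] the word without prefix refers to the radial derivative). A real function is colinfine if and only if it is strictly monotone or constant on each line [10, Proposition 3.4].

The map $F$ is *linear fractional* if $F=A/\ell$, where $A:X\to Y$ and $\ell:X\to\mathbb R$ are continuous and affine and $\ell>0$ on $C$. Such maps and their scalarizations are colinfine [10, Example 10]. Every colinfine map satisfies
$$F(]w,x[)\subset\,]F(w),F(x)[\qquad(w,x\in C),\tag{2.1}$$
with the convention $]y,y[\,=\{y\}$. By [11, Theorem 2], a map on a convex set which satisfies (2.1) and has noncollinear range is a ratio $A/\ell$ of affine maps with $\ell>0$. Since $C$ is open, $\ell$ is then continuous, and so is $A=\ell F$ when $F$ is continuous.

**Definition 2.1.** (a) $F$ is *$\Lambda$-colinfine* if it is continuous and $f_\alpha$ is colinfine for every $\alpha\in\Lambda$.

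(b) $F$ has *rank at least $r$* if it is injective on some $r$-dimensional simplex contained in $C$.

(c) $\Lambda$ is an *$r$-test set* if, for all $X$ and $C$, every $\Lambda$-colinfine map of rank at least $r$ is linear fractional.

A continuous map of rank at least two has noncollinear range. Thus "linear fractional" can be replaced by "colinfine" in (c). Neither the rank condition nor continuity can be omitted.

**Example 1.** Choose $v\ne0$ such that $\alpha(v)\neq0$ for all nonzero $\alpha\in\Lambda$, and $w\notin\mathbb Rv$. The curve $t\mapsto tv+t^2w$ is $\Lambda$-colinfine near $0$, but it is not colinfine. Next, let $B$ be a small ball about $0$ in $Y$. On $\mathbb R\times B$ put $F(0,y)=y$ and $F(t,y)=(t+\operatorname{sign}t)v$ for $t\ne0$. This discontinuous map has rank at least $m$, and $f_\alpha$ is colinfine for all $\alpha\in\Lambda$.

The next two examples describe the obstructions.

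**Example 2.** We say that $\Lambda$ *lies on three hyperplanes of a pencil* if

$(P)$ there are linearly independent $v,w\in Y$ such that $\alpha(v)\,\alpha(w)\,\alpha(v+w)=0$ for all $\alpha\in\Lambda$.

This includes the case in which $\Lambda$ lies on two hyperplanes. Under $(P)$, define $F(x)=(\log x_1)v+(\log x_2)w$ on the open positive quadrant. Each $f_\alpha$, $\alpha\in\Lambda$, is a multiple of $\log x_1$, $\log x_2$ or $\log(x_1/x_2)$. As $F$ is injective and not linear fractional, $\Lambda$ is not a 2-test set.

**Example 3.** Consider the condition

$(Q_r)$ there is a linear map $T$ from $Y^*$ to the quadratic forms on $\mathbb R^r$ such that $T(\alpha)=c_\alpha\ell_\alpha^2$ for all $\alpha\in\Lambda$, with $c_\alpha\in\mathbb R$ and $\ell_\alpha$ linear, and the $\ell_\alpha$ for which $T(\alpha)\ne0$ span $(\mathbb R^r)^*$.

Under $(Q_r)$, take a ball of $\mathbb R^r$ on which none of these $\ell_\alpha$ vanishes, and define $F$ on it by $y^*\circ F=T(y^*)$ for $y^*\in Y^*$. Then $F$ is $\Lambda$-colinfine, injective and not linear fractional. So $\Lambda$ is not an $r$-test set.

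Small families always fail.

**Proposition 2.2.** *If $\Lambda$ has at most $2m-r+1$ elements, then it is not an $r$-test set.*

*Proof.* Choose $v\ne0$ annihilated by $m-1$ elements of $\Lambda$, or by all of them if there are fewer. Rescale the elements which do not vanish at $v$ to get forms $\beta_1,\dots,\beta_p$ with $\beta_j(v)=1$ and $p\le m-r+2$. Adding forms if necessary, we may assume $p\ge2$.

The subspace $\{\beta_2=\dots=\beta_p\}$ contains $v$ and has dimension at least $r$. Let $Y'$ be an $r$-dimensional subspace of it containing $v$. Put $Z=Y'\cap\ker(\beta_1+\beta_2)$ and $\gamma=\beta_1|_Z$, and define
$$F(z,t)=z+\sqrt{t+\gamma(z)^2}\;v\qquad(z\in Z,\ t>0).$$
If $\alpha(v)=0$, then $f_\alpha$ is linear. Each $f_{\beta_j}$ is one of the positive functions $\sqrt{t+\gamma^2}\pm\gamma$. For $c>0$, the difference $f_{\beta_j}-c$ has the sign of the affine function $t\pm2c\gamma(z)-c^2$, so $f_{\beta_j}$ is colinfine. Finally, $F$ is injective on an $r$-dimensional domain, and $F(0,t)=\sqrt t\,v$ is not linear fractional. □

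In this proof and in Examples 2 and 3, the maps are analytic and the nonconstant tested scalarizations have no critical point. Hence our characterizations and counts remain valid if one considers only differentiable maps with pseudolinear scalarizations.

**Lemma 2.3.** *In Definition 2.1(c) it suffices to consider finite dimensional spaces $X$.*

*Proof.* Let $F$ be $\Lambda$-colinfine and injective on an $r$-simplex $\Delta$. Any two points of $C$ lie in a finite dimensional affine subspace containing $\Delta$. If $F$ is linear fractional on each such section of $C$, then it satisfies (2.1), and the theorem of Páles applies. □

## 3 Level Hyperplanes and Pencils

In this section and the next, $X$ is finite dimensional. Variants of the first lemma are well known (see [9] and [10, Proposition 3.13]).

**Lemma 3.1.** *Let $f:C\to\mathbb R$ be continuous, colinfine and nonconstant. For each $x\in C$ there is a hyperplane $H_f(x)$ such that $\{f=f(x)\}=C\cap H_f(x)$. It depends continuously on $x$.*

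*Proof.* The sets $\{f<f(x)\}$ and $\{f>f(x)\}$ are open, convex and disjoint. Through any point of the level set there passes a line on which $f$ is strictly monotone, so this point lies in the closure of both sets. A hyperplane separating them therefore cuts $C$ exactly along the level set.

If $x_n\to x$, then $f$ equals $f(x)$ on the trace on $C$ of any limit of the hyperplanes $H_f(x_n)$. Such a limit contains $x$, so it is $H_f(x)$. □

Let $F$ be $\Lambda$-colinfine and $\alpha\in\Lambda$. If $f_\alpha$ is nonconstant, we write $H_\alpha(x)$ for $H_{f_\alpha}(x)$, and we call *normal* of $\alpha$ at $x$ a linear form with kernel $H_\alpha(x)-x$. If $f_\alpha$ is constant, the normal is $0$.

**Lemma 3.2.** *Suppose that $\Lambda$ spans $Y^*$ and that $F$ is $\Lambda$-colinfine.*

(a) *$F$ has rank at least $r$ if and only if, at some point $x$, the normals span a space of dimension at least $r$.*

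(b) *At such a point, if the normals of a subset $\Lambda'\subset\Lambda$ span a space of dimension at most $p$, then $\dim\operatorname{span}\Lambda'\le m-r+p$.*

*Proof.* (a) The fibre of $F$ through $x$ is $C\cap\bigcap_\alpha H_\alpha(x)$. If $F$ is injective on an $r$-simplex and $x$ is in its relative interior, this intersection has codimension at least $r$.

Conversely, let $r$ forms have independent normals at $x$. Take an $r$-dimensional affine subspace meeting the intersection of their hyperplanes only at $x$. By Lemma 3.1 the same transversality holds at nearby points of this subspace, so $F$ is injective on it near $x$.

(b) We may assume $p<r$. Choose $\alpha_1,\dots,\alpha_{r-p}\in\Lambda$ whose normals are independent modulo those of $\Lambda'$. For each $a$ there is a line through $x$ on which $f_{\alpha_a}$ is nonconstant, while the functions $f_{\alpha_b}$ ($b\neq a$) and $f_\alpha$ ($\alpha\in\Lambda'$) are constant. Hence the $\alpha_a$ are independent modulo $\operatorname{span}\Lambda'$. □

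**Remark 3.3.** Let $\Lambda$ span $Y^*$, and suppose that a $\Lambda$-colinfine map $F$ does not have rank at least two. By (a), all nonconstant $f_\alpha$, $\alpha\in\Lambda$, have the same level sets. So $F$ is a function of a single colinfine function. Taking finite dimensional sections, one sees that this holds in any normed space.

Until the end of section 4, $\Lambda$ spans $Y^*$ and $F$ is $\Lambda$-colinfine of rank at least $r$. Choose an open ball $U\subset C$ at each point of which the normals span a space of dimension at least $r$. After shrinking $U$ finitely many times, any two nonconstant functions $f_\alpha,f_\beta$ have either the same hyperplane at every point of $U$, or distinct hyperplanes at every point of $U$.

This divides the forms $\alpha\in\Lambda$ with nonconstant $f_\alpha$ into *classes* $\Lambda_1,\dots,\Lambda_\kappa$, with $\kappa\ge2$. The traces on $U$ of the hyperplanes of a class are its *leaves*. Let $N$ be the space of those $y^*\in Y^*$ for which $y^*\circ F$ is constant on $U$. We shall use the hypothesis
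$$Y^*=N+\operatorname{span}\big(\Lambda\setminus(\Lambda_i\cup\Lambda_j)\big)\quad\text{for all } i,j.\tag{H}$$

Take coordinates $X=\mathbb R\times Z$ such that $0\in U$ and the first axis is transversal to all the leaves through $0$. Let $I$ be a small open interval about $0$, with $\overline I\times\{0\}\subset U$. For $s\in I$, the hyperplane of class $i$ through $(s,0)$ is
$$\{(s+y_i(s)(z),\,z):z\in Z\},$$
where $y_i:I\to Z^*$ is continuous. The forms $y_i(0)$ are pairwise distinct.

A *relation* is a family $(g_1,\dots,g_\kappa)$ such that $g_i\in\operatorname{span}\{f_\alpha:\alpha\in\Lambda_i\}$ and $\sum g_i$ is constant on $U$. We put $\gamma_i(s)=g_i(s,0)$.

**Lemma 3.4.** *Let $(g_i)$ be a relation. Let $z\in Z$ be such that the numbers $\eta_i(s):=y_i(s)(z)$ are pairwise distinct for each $s\in I$. Then the $\gamma_i$ are of class $C^1$, and for every integer $p\ge0$,*
$$P_p:=\sum_i\gamma_i'\,\eta_i^{\,p}$$
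*is a polynomial of degree less than $p$ (with $P_0=0$).*

*Proof.* On compact segments, each $g_i$ is continuous and of bounded variation, being a linear combination of continuous monotone functions. Let $\psi\in C_c^\infty(I)$, and let $J\subset I$ be a compact interval whose interior contains the support of $\psi$.

For small $t$, the map $\theta_i(s)=s+t\eta_i(s)$ sends $J$ into $I$, and its image contains the support of $\psi$. It is injective because distinct leaves of one class are disjoint, and it preserves the order of the endpoints of $J$. So it is increasing. Since $g_i(\theta_i(s),tz)=\gamma_i(s)$, a change of variable in the Stieltjes integral gives
$$\sum_i\int_J\psi(s+t\eta_i(s))\,d\gamma_i(s)=\sum_i\int_I\psi(b)\,d_b\,g_i(b,tz)=0 .$$
Differentiating $p$ times at $t=0$, we obtain $\sum_i\int\psi^{(p)}\eta_i^p\,d\gamma_i=0$.

Thus the $p$-th distributional derivative of the measure $\sum_i\eta_i^p\,d\gamma_i$ vanishes, and this measure has a polynomial density of degree less than $p$. The equations for $p=0,\dots,\kappa-1$ form a Vandermonde system with continuous coefficients and nowhere vanishing determinant. Hence each $d\gamma_i$ has a continuous density. □

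**Proposition 3.5.** *Assume* (H). *There are a ball $U'\subset U$ and pairwise distinct two-dimensional spaces $L_i=\operatorname{span}(p_i,q_i)$ of affine functions, with $q_i>0$ on $U'$, such that on $U'$*
$$df_\alpha=R_\alpha(\sigma_i)\,d\sigma_i\qquad(\alpha\in\Lambda_i),$$
*where $\sigma_i=p_i/q_i$ and $R_\alpha$ is a nonzero real rational function.*

*Proof.* Choose a basis of $Z$ consisting of vectors $z$ for which the numbers $y_i(0)(z)$ are pairwise distinct. Shrink $I$ so that Lemma 3.4 applies to each of these vectors.

By (H), for all $i$, all $\alpha\in\Lambda_i$ and all $j\ne i$ we can fix a relation with $g_i=f_\alpha$ and $g_j=0$. Replace $I$ by a subinterval on which each of the finitely many derivatives $\gamma_h'$ so obtained is either identically zero or nowhere zero. For $g_i=f_\alpha$ the second case occurs, by strict monotonicity. Now fix a basis vector $z$.

*The functions $\eta_i$ are rational.* For one of the fixed relations, let $K=\{h:\gamma_h'\ne0\}$ and $e=|K|$. Write
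$$\prod_{h\in K}(t-\eta_h)=t^e+\sum_{a<e}c_at^a .$$
Then $P_{b+e}+\sum_{a<e}c_aP_{a+b}=0$ for $0\le b<e$. The determinant of this system is
$$\det(P_{a+b})_{0\le a,b<e}=\prod_{h\in K}\gamma_h'\ \prod_{h<h'\text{ in }K}(\eta_h-\eta_{h'})^2\ne0 .$$
By Cramer's rule, the $c_a$ are rational functions of $s$.

Fix $i$ and $\alpha\in\Lambda_i$. For each $j\ne i$ we have obtained a polynomial in $\mathbb R(s)[t]$ whose roots are simple, lie among the $\eta_h$, include $\eta_i$ and exclude $\eta_j$. For each $s\in I$, the monic greatest common divisor of these polynomials is $t-\eta_i(s)$. The Euclidean algorithm over $\mathbb R(s)$ commutes with evaluation at all but finitely many $s$. Hence $\eta_i$ is rational.

*The functions $\eta_i$ are affine.* Write $\prod_{h\ne i}(t-\eta_h)=\sum_ab_at^a$, with $b_a\in\mathbb R(s)$. For a relation with $g_i=f_\alpha$,
$$\gamma_i'\,\eta_i^{\,p}\prod_{h\ne i}(\eta_i-\eta_h)=\sum_ab_aP_{p+a}\qquad(p\ge0).$$
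The case $p=0$ shows that $\gamma_i'$ is rational. As $p$ grows, the right side has poles of bounded order in $\mathbb C$, and its degree is at most $p$ plus a constant. Therefore $\eta_i$ is a polynomial of degree at most one.

This holds for every basis vector, so $y_i(s)=y_i^0+sy_i^1$ with $y_i^0,y_i^1\in Z^*$. A point $(b,z)$ close to a given point of $I\times\{0\}$ lies on the leaf of class $i$ through $(\sigma_i,0)$, where
$$\sigma_i=\frac{b-y_i^0(z)}{1+y_i^1(z)}.$$
Thus $f_\alpha(b,z)=f_\alpha(\sigma_i,0)$, which gives the formula. The $L_i$ are distinct, because the hyperplane of class $i$ at $x$ is the zero set of a nonzero element of $L_i$ vanishing at $x$. □

## 4 Poles and Linear Fractional Maps

In this section (H) is assumed. We regard affine functions on $X$ as linear forms on $X\times\mathbb R$, and we complexify. By Proposition 3.5, each $d(y^*\circ F)$ extends from $U'$ to a rational one-form $\omega_{y^*}$, invariant under homotheties, which depends linearly on $y^*\in Y^*$.

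For $\alpha\in\Lambda_i$, the form $\omega_\alpha$ comes from the nonzero differential $R_\alpha(\sigma)\,d\sigma$ on the projective line. We identify a point $\sigma=c$ of this line with $p_i-cq_i$, and $\sigma=\infty$ with $q_i$. The *poles of $\alpha$* are thus elements of $L_i\otimes\mathbb C$, taken up to scalars. There is at least one, and the residues add up to zero. We also write $L_\alpha$ for $L_i$.

Let $\ell$ be a *pole*, that is, a pole of some element of $\Lambda$. Let $d+1$ be its largest order over $\Lambda$, where $d=d(\ell)\ge0$.

**Lemma 4.1.** *Each pole $\ell$ can be taken real. There is a nonzero linear map $T_\ell$ from $Y^*$ to the real homogeneous polynomials of degree $d$ on $\ker\ell$ with the following properties, where $\Lambda(\ell):=\{\alpha\in\Lambda:T_\ell(\alpha)\ne0\}$.*

(a) *If $\alpha\in\Lambda(\ell)$, then $\ell$ is a pole of $\alpha$ and $T_\ell(\alpha)=c_\alpha\ell_\alpha^d$, where $(\ell,\ell_\alpha)$ is a basis of $L_\alpha$.*

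(b) *If $d=0$, then $T_\ell(\alpha)$ is the residue of $\alpha$ at $\ell$.*

(c) *$\Lambda(\ell)$ meets at least three classes.*

*Proof.* Suppose $\ell\in L_\alpha\otimes\mathbb C$. Complete it to a basis $(\ell,\ell_\alpha)$ and put $\tau=\ell/\ell_\alpha$. Then $\omega_\alpha=(c_\alpha\tau^{-d-1}+O(\tau^{-d}))\,d\tau$. Hence $\ell^{d+1}\omega_\alpha$ takes the value $c_\alpha\ell_\alpha^d\,d\ell$ at generic points of $\ker\ell$. For the other elements of $\Lambda$, the form $\omega_\alpha$ is regular at these points and the value is $0$.

Since $\Lambda$ spans $Y^*$, the identity $\ell^{d+1}\omega_{y^*}=T_\ell(y^*)\,d\ell$ on $\ker\ell$ defines a nonzero linear map satisfying (a) and (b). It vanishes on $N$, so (c) follows from (H).

If $\ell$ were not proportional to a real form, its real and imaginary parts would span $L_\alpha$ for every $\alpha\in\Lambda(\ell)$. This contradicts (c). Taking $\ell$ and the $\ell_\alpha$ real makes $T_\ell$ real. □

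To go further we need the condition

$(S_r)$ $\Lambda$ is not contained in the union of two proper subspaces of $Y^*$ whose dimensions add up to at most $2m-r$.

For $r=2$ this is the complement property used in phase retrieval [2]. It allows us to pass from local to global statements.

**Lemma 4.2.** *Assume $(S_r)$. If $F$ is linear fractional on some ball contained in $U$, then it is linear fractional on $C$.*

*Proof.* Let $F=G:=A/\ell$ on this ball. Put $D=\{\ell>0\}$ and $g_\alpha=\alpha\circ G$. For $x\in D$, one has $y^*\circ G'(x)=0$ if and only if $y^*\circ G$ is constant. So the rank of $G'$ is constant on $D$, and it is at least $r$ by the choice of $U$.

Let $O$ be the component, containing the ball, of the interior of $\{x\in C\cap D:F(x)=G(x)\}$. For $\alpha\in\Lambda$ put
$$\Omega_\alpha=\{x\in C\cap D:\ g_\alpha(x)\in g_\alpha(O)\}.$$
At a point of $O$, the functions $f_\alpha$ and $g_\alpha$ are either both constant or have the same level hyperplane. By Lemma 3.1, $f_\alpha=g_\alpha$ on $\Omega_\alpha$. Each $\Omega_\alpha$ is cut out of $C\cap D$ by at most two open half-spaces, bounded by level hyperplanes of $g_\alpha$. So $\bigcap_\alpha\Omega_\alpha$ is open and convex, it contains $O$, and $F=G$ on it. It therefore equals $O$.

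Suppose $O\ne C\cap D$. Then $O$ has a boundary point $x\in C\cap D$ lying on exactly one of these finitely many hyperplanes, say $E$. To find it, join a point of $O$ to a point of $(C\cap D)\setminus\overline O$ by a segment avoiding their pairwise intersections. The subspace
$$W=\{y^*:\ y^*\circ G'(x)\text{ vanishes on }E-x\}$$
has dimension at most $m-r+1$. By $(S_r)$, the set $\Lambda\setminus W$ spans $Y^*$. For $\alpha\in\Lambda\setminus W$, the hyperplane $E$ is not the level hyperplane of $g_\alpha$ at $x$, so $x\in\Omega_\alpha$. It follows that $F=G$ near $x$. Then $x\in O$, a contradiction.

Thus $F=G$ on $C\cap D$. If $C\not\subset D$, then $A=\ell F$ vanishes on a nonempty relatively open part of $\{\ell=0\}$, by continuity. This would make $G$ constant. Hence $C\subset D$. □

**Proposition 4.3.** *Assume that* (H) *and $(S_r)$ hold and that $(Q_r)$ fails. Then either $F$ is linear fractional or all poles are simple.*

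*Proof.* Let $\ell$ be a pole with $d\ge1$. Let $\rho$ be the dimension of the span of the restrictions to $\ker\ell$ of the forms $\ell_\alpha$, $\alpha\in\Lambda(\ell)$. The $d$-th powers of independent linear forms are independent, so $\dim\ker T_\ell\le m-\rho$.

We first show that $\rho\ge r$. The sum of the spaces $L_\alpha$, $\alpha\in\Lambda(\ell)$, has dimension $\rho+1$. Hence the normals of $\Lambda(\ell)$ at a point of $U'$ span a space of dimension at most $\rho$. By Lemma 3.2(b), $\dim\operatorname{span}\Lambda(\ell)\le m-r+\rho$. If $\rho<r$, the subspaces $\operatorname{span}\Lambda(\ell)$ and $\ker T_\ell$ contradict $(S_r)$.

Next, suppose that there is another pole $\ell'$. The linear map
$$y^*\mapsto T_\ell(y^*)|_{\ker\ell\cap\ker\ell'}$$
has rank at least $\rho-1\ge r-1$. It vanishes on $\Lambda(\ell')$, because $L_\alpha=\operatorname{span}(\ell,\ell')$ for $\alpha\in\Lambda(\ell)\cap\Lambda(\ell')$ and $d\ge1$. So $\operatorname{span}\Lambda(\ell')$ has dimension at most $m-r+1$. Together with $\ker T_{\ell'}$, it contradicts $(S_r)$. Thus $\ell$ is the only pole.

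Suppose $d\ge2$. Choose $\xi\in\ker\ell$ with $\ell_\alpha(\xi)\ne0$ for all $\alpha\in\Lambda(\ell)$, and differentiate $T_\ell(y^*)$ $d-2$ times in the direction $\xi$. Restrict the result to an $r$-dimensional subspace on which $r$ of the $\ell_\alpha$ remain independent. This yields $(Q_r)$, which is excluded.

Therefore $d=1$, and each nonzero $\omega_\alpha$ is a multiple of $\tau^{-2}d\tau$, that is, of $d(\ell_\alpha/\ell)$. So $F$ is linear fractional, with denominator $\pm\ell$, on a ball contained in $U'$. Lemma 4.2 completes the proof. □

## 5 Characterization of 2-Test Sets

For $m=2$, the next theorem says that four distinct directions are necessary and sufficient, in agreement with [7] and [14]. The failure of three directions reflects the theorem of Graf and Sauer [4] on hexagonal webs of lines. The condition involving quadrics appears only for $m\ge3$.

**Theorem 5.1.** *A finite set $\Lambda\subset Y^*$ is a 2-test set if and only if it lies neither on three hyperplanes of a pencil nor in the zero set of a quadratic form of rank three.*

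*Proof.* By Example 2 we may assume that $(P)$ fails. Then $\Lambda$ does not lie on two hyperplanes, so it spans $Y^*$ and satisfies $(S_2)$.

*Step 1: $(Q_2)$ holds if and only if a quadratic form of rank three vanishes on $\Lambda$.* A linear map from $Y^*$ to the binary quadratic forms can be written
$$T(y^*)=y^*(u)x_1^2+2y^*(v)x_1x_2+y^*(w)x_2^2 .$$
Here $T(y^*)$ is a multiple of a square exactly when $q(y^*):=y^*(u)y^*(w)-y^*(v)^2$ vanishes.

Under $(Q_2)$, the form $q$ vanishes on $\Lambda$. It is nonzero at $\alpha+\beta$ when $T(\alpha)$ and $T(\beta)$ are independent. Its rank is three, since otherwise its zero set would lie on two hyperplanes.

Conversely, a form of rank three vanishing on the spanning set $\Lambda$ is indefinite. So it equals $\pm q$ for some independent $u,v,w$. Then $T$ is onto and gives $(Q_2)$.

By Example 3, the necessity is proved. Now assume that $(Q_2)$ fails, and let $F$ be $\Lambda$-colinfine of rank at least two. By Lemma 2.3 we may take $X$ finite dimensional.

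*Step 2:* (H) *holds.* Otherwise there are $i\ne j$ and a vector $v\ne0$ annihilated by $N$ and by $\Lambda\setminus(\Lambda_i\cup\Lambda_j)$. Put $W_i=N+\operatorname{span}\Lambda_i$, and define $W_j$ likewise. As $\Lambda$ does not lie on two hyperplanes, $W_i+W_j=Y^*$.

If $y^*\in W_i\cap W_j$, then $y^*\circ F$ is constant on the leaves of both classes. Through any $x\in U$ there is a segment which lies in a leaf of class $i$ and is transversal to the leaf of class $j$. It meets all leaves of class $j$ passing near $x$, so $y^*\circ F$ is locally constant on $U$. Thus $W_i\cap W_j=N$. In particular, $W_i$ and $W_j$ are proper subspaces.

We can therefore write $v=v_1+v_2$, where $W_i$ annihilates $v_1$ and $W_j$ annihilates $v_2$. Every element of $\Lambda$ vanishes at $v_1$, $v_2$ or $v_1+v_2$. If $v_1=0$, then $\Lambda$ is covered by $W_i$ and the annihilator of $v$, against $(S_2)$. The case $v_2=0$ is symmetric. So both vectors are nonzero, and they are independent because $W_i+W_j=Y^*$. This gives $(P)$, a contradiction.

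*Step 3: the poles are not all simple.* Suppose they are. An element of $\Lambda_1$ then has two distinct poles $\ell,\ell'\in L_1$. The residues are linear functions on $Y^*$, hence vectors of $Y$. Let $v=T_\ell$, and let $w$ be the sum of the $T_{\ell''}$ over the poles $\ell''\in L_1$ other than $\ell$.

For $\alpha\in\Lambda_1$, the residue theorem gives $\alpha(v+w)=0$. Any other $\alpha\in\Lambda$ has at most one pole in $L_1$, so $\alpha(v)\alpha(w)=0$. By Lemma 4.1(c), there are $\beta\in\Lambda(\ell)$ and $\beta'\in\Lambda(\ell')$ outside $\Lambda_1$. They satisfy $\beta(v)\ne0=\beta(w)$ and $\beta'(w)\ne0=\beta'(v)$. Hence $v$ and $w$ are independent, and $(P)$ holds, a contradiction.

By Proposition 4.3, $F$ is linear fractional. □

We say that $\Lambda$ is in *general position* if it has at least $m$ elements and any $m$ of them are independent.

**Example 4.** Let $m=3$ and let $\Lambda$ be in general position. If $\Lambda$ has six elements, it is a 2-test set unless the corresponding points of the projective plane lie on a conic or on three concurrent lines. If it has seven or more, only the conic remains. For instance, no finite family of weights $(1,t,t^2)$ is a 2-test set. So the property is not determined by the pattern of linear dependences in $\Lambda$.

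Below, a $k$-tuple of forms is identified with the set of its entries, and "almost every" refers to Lebesgue measure on $(Y^*)^k$. The dimension counts are of the kind used in [2]. All the sets involved are semialgebraic.

**Corollary 5.2.** *Let $m\ge3$. If $k\ge3m-3$, almost every $k$-tuple of forms is a 2-test set. If $1\le k\le3m-4$, the $k$-tuples which are not 2-test sets have nonempty interior.*

*Proof.* The quadratic forms of rank three make up a manifold $\mathcal M$ of dimension $3m-3$, stable under nonzero scalings. So the tuples annihilated by one of them form a set of dimension at most $3m-4+k(m-1)$. Normalizing $v$ in $(P)$, we see that the tuples satisfying $(P)$ form a set of dimension at most $2m-1+k(m-1)$. Both numbers are less than $km$ when $k\ge3m-3$.

For the second assertion it suffices to treat $k=3m-4$. Let $q_0\in\mathcal M$ be indefinite. A quadratic form vanishing on the zero set of $q_0$ is a multiple of $q_0$. Hence there are $3m-4$ zeros of $q_0$ such that evaluation at them maps the tangent space of $\mathcal M$ at $q_0$ onto $\mathbb R^{3m-4}$. By the implicit function theorem, every nearby tuple is annihilated by an element of $\mathcal M$. □

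Combined with Remark 3.3, this gives a statement about weighted sums of criteria which involves no rank.

**Corollary 5.3.** *Let $m\ge3$. Almost every choice of $3m-3$ weight vectors in $\mathbb R^m_+$ has the following property. If $f_1,\dots,f_m$ are continuous on an open convex set and the corresponding weighted sums are colinfine, then either the $f_j$ are linear fractional with a common denominator, or they are all functions of one colinfine function.*

## 6 Test Sets for Maps of Higher Rank

When $r\ge3$, general position disposes of the logarithmic obstruction as soon as the bound of Proposition 2.2 is exceeded. We shall use the fact that a proper subspace of dimension $e$ contains at most $e$ elements of a set in general position.

**Theorem 6.1.** *Let $3\le r\le m$, and let $\Lambda$ be in general position with $k\ge2m-r+2$ elements. Then $\Lambda$ is an $r$-test set if and only if $(Q_r)$ fails.*

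*Proof.* The necessity is Example 3. Assume that $(Q_r)$ fails, and let $F$ be $\Lambda$-colinfine of rank at least $r$, with $X$ finite dimensional. Condition $(S_r)$ holds since $k>2m-r$.

By Lemma 3.2(b), two classes span a subspace of dimension at most $m-r+2<m$. So they contain at most $m-r+2$ forms. At least $m$ forms remain, and (H) holds.

Suppose that all poles are simple. Each $L_i$ is then spanned by poles. The normals at a point of $U'$ span a space of dimension at least $r$, so $\dim\sum_iL_i\ge r+1$. Hence there are $r+1$ linearly independent poles. Each element of $\Lambda$ has at most two of them as poles. On the other hand, $|\Lambda(\ell)|\ge k-m+1$ for each pole $\ell$, because $\ker T_\ell$ is a proper subspace. Counting incidences gives
$$(r+1)(k-m+1)\le2k,\qquad\text{that is,}\qquad(r-1)k\le(r+1)(m-1).$$
This is impossible, since
$$(r-1)(2m-r+2)-(r+1)(m-1)=(m-r)(r-3)+r-1>0 .$$
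By Proposition 4.3, $F$ is linear fractional. □

It remains to see that $(Q_r)$ is exceptional.

**Lemma 6.2.** *If $3\le r\le m$ and $k\ge2m-r+2$, then $(Q_r)$ fails for almost every $k$-tuple of forms.*

*Proof.* First let $r=3$, so that $k\ge2m-1$. Consider a tuple in general position satisfying $(Q_3)$ with a map $T$. Let $\Pi$ be the set of points of the projective plane defined by the $\ell_\alpha$ with $T(\alpha)\ne0$.

The set $\Pi$ is not covered by two lines. Indeed, such lines are given by nonzero vectors $\xi_1,\xi_2\in\mathbb R^3$. The linear functions $y^*\mapsto T(y^*)(\xi_j)$ are nonzero because the $\ell_\alpha$ span. Their kernels would cover the tuple, giving $k\le2m-2$.

Two independent quadratic equations define either at most four points, or a subset of the union of a line and a point. So, up to scalars, at most one quadratic equation holds on $\Pi$. This means that the range of $T$ has dimension $6$ or $5$. The multiples of squares form a subset of this range of dimension at most $3$ in the first case, and at most $2$ in the second. In both cases their preimage under $T$ has dimension at most $m-3$.

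Thus the pairs formed by such a map $T$ and such a tuple make up a set of dimension at most $6m+k(m-3)$. For a fixed tuple, $GL_3(\mathbb R)$ acts on the admissible maps $T$ by substitution. The stabilizers are finite, since they fix three independent linear forms up to sign. The set of tuples therefore has dimension at most $6m+k(m-3)-9$, which is less than $km$.

Now let $r>3$, and let a tuple in general position satisfy $(Q_r)$. Choose $r-3$ entries $\alpha_j$ with $T(\alpha_j)\ne0$ and with independent $\ell_{\alpha_j}$. Restrict all quadratic forms to the three-dimensional space $\bigcap_j\ker\ell_{\alpha_j}$. The resulting linear map vanishes on the $\alpha_j$, so it is defined on the dual of $Y'=\bigcap_j\ker\alpha_j$.

The restrictions to $Y'$ of the other $k'=k-r+3$ entries then satisfy $(Q_3)$. Here $m':=\dim Y'=m-r+3\ge3$ and $k'\ge2m'-1$. For fixed $\alpha_j$, the first case shows that these other entries lie in a null set. Fubini's theorem, applied to each choice of the $r-3$ positions, concludes the proof. □

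Proposition 2.2, Theorem 6.1 and Lemma 6.2 together give the exact number of tests.

**Theorem 6.3.** *For $3\le r\le m$, the least cardinality of an $r$-test set is $2m-r+2$. For every $k\ge2m-r+2$, almost every $k$-tuple of forms is an $r$-test set.*

**Remark 6.4.** (a) For $r=m$ the number is $m+2$, as for the smooth invertible maps covered by [13]. At the other end, the generic number of tests jumps from $2m-1$ for $r=3$ to $3m-3$ for $r=2$.

(b) For $r=2$, the least cardinality of a test set is $4$ when $m=2$ and $6$ when $m=3$. For $m\ge4$, Proposition 2.2 and Corollary 5.2 place it between $2m$ and $3m-3$. We have not determined its exact value, which by Theorem 5.1 is a question about real quadrics and pencils of hyperplanes.
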